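# Exactly Optimal Transductive Experimental Designs Can Need Exponentially Many Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foggo and Yu bounded the information losses of a training set by a square-root variant of the Transductive Experimental Design (TED) objective. In this paper, we determine how far their bound can be improved on the sets that minimize it. With $M$ labels and normalized objective value at most $t$, the worst-case conditional total variation has order $\min\{t,\sqrt t\,(\ln M)^{-1/4}\}$. For minimizers of the ordinary TED objective, its order is $\sqrt{\ln\ln M/\ln M}$. The lower bounds use the cosine kernel, hold against every learner, and carry over to the information losses themselves. Exact optimization is therefore exponentially less label-efficient, in the worst case, than greedy or random selection. With a ridge parameter $\mu\le1$, we show that the rate becomes $(1+\mu M)^{-1/4}$ up to logarithmic factors.

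**Index Terms:** Information Losses, Training Data Selection, Transductive Experimental Design, Column Subset Selection, Lower Bounds.

## I. Introduction

Labels are costly, and many methods decide which points deserve one by minimizing a geometric objective. A common way to justify such a method is to bound the learner's error by that objective. This leaves open how well the minimizer actually performs.

Foggo and Yu [1] gave such a justification for Transductive Experimental Design [3]. They control information losses through a conditional total variation, and they bound the latter by $TED^{1/2}$, the sum of the distances from the data to the span of the selected points in feature space. They also observe that ordinary TED, which sums squared distances, is an imperfect substitute for this quantity.

In this paper, we find the worst-case performance of the minimizers of both objectives. The worst case is over all datasets, all kernels bounded by one, and all labelling functions of norm at most one. The first three rows below are our main results. The last two are elementary and are included for comparison.

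| Rule for selecting $M$ points | Worst-case conditional total variation |
|---|---|
| Exact minimizer of $TED^{1/2}$ | $\Theta\big((\ln M)^{-1/4}\big)$ |
| Exact minimizer of $TED$ | $\Theta\big(\sqrt{\ln\ln M/\ln M}\big)$ |
| Exact minimizer of either, with ridge $0<\mu\le1$ | $(1+\mu M)^{-1/4}$, up to logarithms |
| Greedy minimization of either | $\Theta(M^{-1/4})$ |
| Uniformly random selection | $\Theta(M^{-1/2})$ |

These results have three consequences. First, they give the best possible form of the bound in [1] for the sets that minimize it. Second, they show that guaranteeing error $\varepsilon$ on every dataset takes a budget of $\exp\Theta(\varepsilon^{-4})$ under exact $TED^{1/2}$ and $\exp\Theta(\varepsilon^{-2}\ln(1/\varepsilon))$ under exact TED. Random selection takes $\Theta(\varepsilon^{-2})$. In particular, replacing TED by the objective that appears in the bound makes the worst case worse. Finally, they locate the amount of regularization that removes the problem, at $\mu=M^{-1+o(1)}$.

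## II. Related Work

Information losses were studied for random samples in [4], [2] and for selected samples in [1]. The remaining literature relevant to us falls into two groups.

The first group asks how small the objective can be made. Unregularized TED is column subset selection in the Frobenius norm, and its optimum is compared with the best low-rank approximation in [5], [6]. Greedy selection is analyzed in [8], [9], for sums of distances in [10], and with regularization in [11]. The closest work in spirit is that of Dereziński, Khanna and Mahoney [7], whose multiscale examples have approximation ratios that spike at particular budgets. These results evaluate a set by the objective itself. In our examples the objective is minimized exactly, and the failure is in what can be learned from the set.

The second group asks which points are good for worst-case recovery in a reproducing kernel Hilbert space; see the survey [12]. Neumayer and Ullrich [13] recently proved that determinant-maximizing designs give sharp worst-case bounds in the uniform norm. For exact minimizers of the unregularized TED objectives, we know of no earlier dimension-free rate in $M$, and of no superpolynomial separation from random selection.

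Several of our tools are borrowed. Sampling in proportion to distance appears in [14]. The recurrence in Lemma 4 is of the kind used in greedy approximation [15]. Averaging the cost of a deletion, as in Lemma 7, is standard in subset selection [16].

## III. Notation

We identify each data point with its feature vector. A dataset $\mathcal D$ is thus a list of $N$ vectors of norm at most one in a Euclidean space of arbitrary dimension, with repetitions allowed. A function in the reproducing kernel Hilbert space is $f(x)=\langle f,x\rangle$. All our examples consist of unit vectors, so they are datasets for the cosine kernel. A training set $S$ consists of distinct entries of the list.

We write $\mathbb E$ for the average over $\mathcal D$ and $\mathbf E$ for other expectations. The eigenvalues of $\Sigma=\mathbb E[xx^T]$ are $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, and $\sum_i\lambda_i\le1$. For a subspace $V$, let $\Pi_V$ be the orthogonal projection and let $P_V(x)=\|x-\Pi_Vx\|$ be the power function. For $q\in\{1,2\}$, put
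$$T_q(V)=\mathbb E\big[P_V(x)^q\big].$$
A set written in place of $V$ stands for its span. In the notation of [1], $NT_1(S)=TED^{1/2}(S,\mathcal D,0)$ and $NT_2(S)=TED(S,\mathcal D,0)$. We call $S$ *$T_q$-optimal* if it minimizes $T_q$ among training sets of its size.

Entropies are in nats, $h_2$ is the binary entropy, and $c,C$ denote positive absolute constants.

## IV. Information Losses

### A. Measuring the Worst Case

Let $X$ be uniform on $\mathcal D$ and let $Y$ be binary with $p(1|x)=f(x)$. We call $f$ *admissible* if $\|f\|\le1$ and $0\le f\le1$ on $\mathcal D$. A learner sees all of $\mathcal D$ and the exact values of $f$ on $S$, and it may be randomized. Such a learner can simulate sampled labels, so our lower bounds cover those as well. The conditional total variation of an estimate $\hat f$ is $\mathbb E|f-\hat f|$.

**Definition 1.** The *worst-case variation* of $S$ is
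$$\delta(S)=\sup\big\{\mathbb E|f(x)|:\ \|f\|\le1,\ f=0\text{ on }S\big\}.$$

Every $f$ in this supremum satisfies $|f(x)|\le P_S(x)$. Hence
$$\delta(S)\le T_1(S).\tag{1}$$
This is the estimate behind Theorem 2 and Corollary 2 of [1], in our normalization.

We use minimax versions of the two information losses of [2], [1]. Representations $Z$ are random functions of $X$, conditionally independent of the labels given $X$.

**Definition 2.** In the *type one* problem, the learner outputs $\hat f$, which defines a label $\hat Y$, and loses $\sup_Z|I(Y;Z)-I(\hat Y;Z)|$. In the *type two* problem, it is given a rate $R$, outputs $\hat Z$ with $I(X;\hat Z)\le R$, and loses
$$\sup_{I(X;Z)\le R}I(Y;Z)-I(Y;\hat Z).$$
Let $\mathcal L_1(S)$ and $\mathcal L_2(S)$ be the minimax expected losses over admissible $f$, the latter taken at the worst rate $R$.

**Lemma 1.** *Some learner has conditional total variation at most $\delta(S)$ for every admissible $f$. Moreover, with $\bar\delta=\min\{\delta(S),1/2\}$,*
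$$\mathcal L_1(S)\le2h_2(\bar\delta),\qquad\mathcal L_2(S)\le4h_2(\bar\delta).$$

*Proof.* The values on $S$ determine $\Pi_Sf$. Let $\hat f$ be this function clipped to $[0,1]$. Since $f-\Pi_Sf$ vanishes on $S$ and has norm at most one, $\mathbb E|f-\hat f|\le\delta(S)$.

Couple $Y$ and $\hat Y$ given $X$ so that they disagree with probability $\mathbb E|f-\hat f|$. Each is determined by the other together with the indicator of disagreement. Thus $|H(Y)-H(\hat Y)|$ and $|H(Y|Z)-H(\hat Y|Z)|$ are both at most $h_2(\bar\delta)$. As in [2], choosing $\hat Z$ to maximize $I(\hat Y;\hat Z)$ at rate $R$ loses at most twice the type one bound. ∎

### B. Links to Random Selection

The following standard estimate is our benchmark.

**Lemma 2.** *If $A$ consists of $m$ independent uniform draws from $\mathcal D$, then $\mathbf E\,\delta(A)\le2/\sqrt m$. If $T_1(S)>0$ and the draws have probabilities proportional to $P_S$, then*
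$$\mathbf E\,\delta(S\cup A)\le2T_1(S)/\sqrt m.$$

*Proof.* For draws $y_1,\dots,y_m$,
$$\delta(A)\le\sup_{\|f\|\le1}\Big(\mathbb E|f|-\frac1m\sum_i|f(y_i)|\Big).$$
By symmetrization and contraction [17, Ch. 26], the expectation is at most $\frac2m\mathbf E\|\sum_i\epsilon_iy_i\|\le2/\sqrt m$, where the $\epsilon_i$ are independent signs. This argument works for any distribution on the unit ball. For the second claim, apply it to the unit residuals $(x-\Pi_Sx)/P_S(x)$ with probabilities $P_S(x)/(NT_1(S))$. ∎

No rule has a better worst-case order. On $2M$ orthonormal points, every set of at most $M$ points has $\delta(S)\ge1/(2\sqrt M)$.

## V. Optimal Designs Reduce Information Losses at a Logarithmic Rate

We will show that no single direction can be worth much to an optimal set. The plan is to discard $m$ of its points and choose $m$ replacements that approximate both the discarded span and the extra direction. This may be costly for a particular $m$, but it cannot be costly for all $m$ at once. The three lemmas of this section hold for arbitrary probability weights on $\mathcal D$.

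Given a subspace $V$, put $\tilde x=(x-\Pi_Vx)/P_V(x)$, with $\tilde x=0$ when $x\in V$. For a subspace $F\perp V$ we have $P_{V+F}(x)^2=P_V(x)^2(1-\|\Pi_F\tilde x\|^2)$. Since $\frac q2s\le1-(1-s)^{q/2}\le s$ on $[0,1]$,
$$\frac q2\,\mathbb E\big[P_V^q\|\Pi_F\tilde x\|^2\big]\le T_q(V)-T_q(V+F)\le\mathbb E\big[P_V^q\|\Pi_F\tilde x\|^2\big].\tag{2}$$

**Lemma 3.** *Let $B_V=\mathbb E[P_V(x)^{q/2}\tilde x\tilde x^T]$. Adding a suitable data point to $V$ decreases $T_q$ by at least $\frac q2\|B_V\|_{\mathrm F}^2$.*

*Proof.* By (2), adding a random data point $y$ gives an average decrease of at least $\frac q2\mathbb E_{x,y}[P_V(x)^q\langle\tilde x,\tilde y\rangle^2]$. Symmetrize in $x$ and $y$, and use
$$\tfrac12\big(P_V(x)^q+P_V(y)^q\big)\ge P_V(x)^{q/2}P_V(y)^{q/2}.$$
The resulting expectation is $\|B_V\|_{\mathrm F}^2$. ∎

For the rest of this section, let $\gamma=1/2$ if $q=1$, and let $\gamma\in(0,1/2]$ be arbitrary if $q=2$.

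**Lemma 4.** *Let $V\subseteq U$ be subspaces with $\dim U-\dim V\le d$. For every $m\ge1$, one can add at most $m$ data points to $V$ and obtain a subspace $V_m$ with*
$$T_q(V_m)\le T_q(U)+m^{-\gamma}\Lambda,\qquad\Lambda=\sum_{i\le d}\lambda_i^{1-\gamma}.$$

*Proof.* Start from $V_0=V$ and add points by Lemma 3. Put $g_k=T_q(V_k)-T_q(U)$. This sequence is nonincreasing, so we may assume $g_m>0$.

Fix $k<m$, and define $P$ and $\tilde x$ relative to $V_k$. Let $F$ be the orthogonal complement of $V_k$ in $V_k+U$. Its dimension is at most $d$. Choose an orthonormal basis $(e_i)$ of $F$ that diagonalizes the compression of $\Sigma$ to $F$, in decreasing order. By eigenvalue interlacing,
$$\mathbb E\big[P^2\langle\tilde x,e_i\rangle^2\big]=e_i^T\Sigma e_i\le\lambda_i.$$

Put $b_i=e_i^TB_{V_k}e_i$ and $\theta=\gamma/(1+\gamma)$. Our choice of $\gamma$ gives $q\theta+2(1-2\theta)\le q$. Since $P\le1$, it follows that $P^q\le(P^{q/2})^{2\theta}(P^2)^{1-2\theta}$. Now (2) and two applications of Hölder's inequality give
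$$g_k\le\sum_i\mathbb E\big[P^q\langle\tilde x,e_i\rangle^2\big]\le\sum_ib_i^{2\theta}\lambda_i^{1-2\theta}\le\Big(\sum_ib_i^2\Big)^\theta\Lambda^{1-\theta}.$$
The last step uses $(1-2\theta)/(1-\theta)=1-\gamma$. Since $\sum_ib_i^2\le\|B_{V_k}\|_{\mathrm F}^2$, Lemma 3 yields
$$g_k-g_{k+1}\ge\frac q2\Lambda^{-1/\gamma}g_k^{1+1/\gamma}.$$
By convexity of $g\mapsto g^{-1/\gamma}$,
$$g_{k+1}^{-1/\gamma}-g_k^{-1/\gamma}\ge\frac q{2\gamma}\Lambda^{-1/\gamma}\ge\Lambda^{-1/\gamma}.$$
Summing over $k<m$ proves the claim. ∎

**Lemma 5.** *Let $S$ be $T_q$-optimal with $|S|=M\ge2$. Let $f\perp S$ be a unit vector and let $U=\operatorname{span}(S,f)$. Then*
$$T_q(S)-T_q(U)\le\frac2\gamma(\ln M)^{\gamma-1}.$$

*Proof.* Call the left side $g$. For $1\le m\le M$, let $V$ be spanned by any $M-m$ points of $S$, and apply Lemma 4 with $d=m+1$. The resulting subspace is spanned by at most $M$ data points, so its objective value is at least $T_q(S)$. Therefore
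$$g\le m^{-\gamma}\sum_{i\le m+1}\lambda_i^{1-\gamma}\le2m^{-\gamma}\sum_{i\le m}\lambda_i^{1-\gamma}.$$

Hardy's inequality [18, Thm. 326] states that, for $r>1$ and $z_i\ge0$,
$$\sum_m\Big(\frac1m\sum_{i\le m}z_i\Big)^r\le\Big(\frac r{r-1}\Big)^r\sum_iz_i^r.$$
Taking $r=1/(1-\gamma)$ and $z_i=\lambda_i^{1-\gamma}$, we obtain
$$\Big(\frac g2\Big)^r\sum_{m\le M}\frac1m\le\gamma^{-r}\sum_i\lambda_i\le\gamma^{-r}.$$
The harmonic sum is at least $\ln M$. ∎

## VI. Optimal Designs Can Do No Better

### A. Construction

The proof of Lemma 5 suggests that a bad example must make the discarding of $m$ points costly at every scale of $m$. We arrange this with a family of *anchors*. Together they span the shared part of a *bulk* population, and losing any $m$ of them loses its $m$ leading coordinates. The optimizer then cannot spare a single label for a separate *hidden* population.

Fix $M\ge2$, an integer $b\ge2$, and rational numbers $\nu_{\rm b},\nu_{\rm h}\in(0,1/5]$. Set
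$$n=M-1,\qquad J=\lfloor\log_bn\rfloor+1,\qquad\alpha=\frac1{J+2b},\qquad\sigma^2=2b\alpha,$$
$$\ell=(\sigma^2+\alpha/2)^{q/2}-\sigma^q,\qquad\beta^2=\frac{\nu_{\rm b}\ell}{2\nu_{\rm h}}.$$
We will only use parameters for which $\beta\le1/4$.

For $0\le j<J$, let $I_j$ be the set of integers in $(b^{j-1},b^j]$. Its size $d_j$ is at least $b^j/2$. For $\xi\in\{\pm1\}^n$, define
$$s(\xi)=\sum_{j<J}\sqrt{\alpha/d_j}\,\sum_{i\in I_j}\xi_ie_i\in\mathbb R^n.$$
Then $\|s(\xi)\|^2=J\alpha=1-\sigma^2$. Let $\Xi$ be a list of fewer than $2n$ sign vectors over which $\xi\xi^T$ averages to the identity. Keeping $n$ columns of a Sylvester–Hadamard matrix gives such a list.

Let $a_0,u_1,u_2$ and the vectors $\omega_x$ be orthonormal and orthogonal to $\mathbb R^n$. Each bulk or hidden point $x$ has its own $\omega_x$. Take $N>2M/(\nu_{\rm b}\ell)$ such that all counts below are integers. The dataset has four parts.

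1. **Anchors.** For $k=1,\dots,n$, the unit vector $a_k$ proportional to $\sum_i(k\tau)^{n-i}e_i$, where $\tau>0$ is small.
2. **Bulk.** There are $\nu_{\rm b}N$ points $x=s(\xi)+\sigma\omega_x$, using each member of $\Xi$ equally often.
3. **Hidden points.** For each $i\in\{1,2\}$, there are $\nu_{\rm h}N/2$ points $x=\beta u_i+\sqrt{1-\beta^2}\,\omega_x$.
4. **Background.** All remaining points equal $a_0$. Since $N>10M$, they make up more than half of the data.

**Lemma 6.** *For sufficiently small $\tau$, every $T_q$-optimal set $S$ of size $M$ consists of the anchors and one background point. It satisfies*
$$T_q(S)=\nu_{\rm b}\sigma^q+\nu_{\rm h},\qquad\delta(S)\ge\nu_{\rm h}\beta/\sqrt2.$$

*Proof.* The anchors span $\mathbb R^n$ by the Vandermonde determinant. So a set $S$ of the stated form has the stated objective value, which is at most $2/5$. The function $f=(u_1+u_2)/\sqrt2$ gives the bound on $\delta(S)$.

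A set without a background point has objective value above $1/2$. It remains to exclude a set $S'$ that contains a background point and omits $m\ge1$ anchors. Let $B$ be its set of bulk points, so that $|B|\le m$.

Take divided differences of the curve $t\mapsto\sum_it^{n-i}e_i$ at the nodes of the retained anchors. They form a basis of the span of those anchors, and as $\tau\to0$ they converge to $e_n,\dots,e_{m+1}$. The other distinct vectors in $S'$ are independent modulo $\mathbb R^n$. Hence the projection onto the span of $S'$ converges to the projection onto the subspace $V$ spanned by $e_{m+1},\dots,e_n$ and the non-anchor points of $S'$.

Choose $j$ with $b^j\le m<b^{j+1}$. For a bulk point $x$, let $w_x$ be its component on the coordinates $I_j$, and put
$$v_x=w_x-\frac1\sigma\sum_{y\in B}\langle w_x,y\rangle\,\omega_y.$$
Then $v_x\perp V$. If $x\notin B$, then $\langle v_x,x\rangle=\alpha$, and $\omega_x$ is orthogonal to both $V$ and $v_x$. Consequently
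$$P_V(x)^q\ge\Big(\sigma^2+\frac{\alpha^2}{\|v_x\|^2}\Big)^{q/2}\qquad(x\notin B).\tag{3}$$

Write $\mathbb E_{\rm b}$ for the average over all bulk points $x$. For each $y\in B$ we have $\mathbb E_{\rm b}\langle w_x,y\rangle^2=\alpha^2/d_j$. Since $m\le2bd_j$,
$$\mathbb E_{\rm b}\|v_x\|^2\le\alpha+\frac{m\alpha^2}{\sigma^2d_j}\le2\alpha.$$
The function $z\mapsto(\sigma^2+\alpha^2/z)^{q/2}$ is convex and decreasing. By Jensen's inequality, the right side of (3) has bulk average at least $\sigma^q+\ell$. It is also at most one at every bulk point, because $\|v_x\|^2\ge\alpha$.

Every unselected hidden point has $P_V^q\ge1-\beta^2$. Allowing a correction of $1/N$ for each selected point, we conclude that
$$\liminf_{\tau\to0}T_q(S')\ge\nu_{\rm b}(\sigma^q+\ell)+\nu_{\rm h}(1-\beta^2)-\frac MN=T_q(S)+\frac{\nu_{\rm b}\ell}2-\frac MN>T_q(S).$$
There are finitely many sets $S'$, so one value of $\tau$ excludes them all. ∎

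The functions $0$ and $(u_1+u_2)/\sqrt2$ are both admissible and agree on $S$. So the lower bounds on $\delta(S)$ that follow apply, after division by two, to the conditional total variation of every learner.

### B. Matching the Upper Bounds

**Theorem 1.** *For $M\ge2$ and $0<t\le1$, let $\Delta_1(M,t)$ be the supremum of $\delta(S)$ over all datasets and all $T_1$-optimal sets with $|S|=M$ and $T_1(S)\le t$. Then*
$$c\min\Big\{t,\frac{\sqrt t}{(\ln M)^{1/4}}\Big\}\le\Delta_1(M,t)\le\min\Big\{t,\frac{\sqrt{8t}}{(\ln M)^{1/4}}\Big\}.$$

*Proof.* The upper bound $t$ is (1). For a unit vector $f\perp S$, the Cauchy–Schwarz inequality, (2) and Lemma 5 give
$$(\mathbb E|f|)^2\le\mathbb E[P_S]\;\mathbb E\big[P_S\langle f,\tilde x\rangle^2\big]\le2t\big(T_1(S)-T_1(U)\big)\le\frac{8t}{\sqrt{\ln M}}.$$

For the lower bound, take $q=1$ and $b=2$. Then $\sigma=2/\sqrt{J+4}\ge c/\sqrt{\ln M}$, and $\ell=(\sqrt{9/8}-1)\sigma$ lies in $[\sigma/17,\sigma/16]$. Choose the rational masses so that
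$$\frac t{10}\le\nu_{\rm h}\le\frac t5,\qquad\frac{\min\{t,\sigma\}}{10}\le\nu_{\rm b}\sigma\le\frac{\min\{t,\sigma\}}5.$$
Then $\beta\le1/4$. Lemma 6 gives $T_1(S)\le2t/5$ and
$$\delta(S)^2\ge\frac{\nu_{\rm h}\nu_{\rm b}\ell}4\ge\frac{t\min\{t,\sigma\}}{6800}.\qquad∎$$

Thus (1) is sharp up to constants for optimal sets when $t=O((\ln M)^{-1/2})$. For larger $t$, it can be improved to $\sqrt t\,(\ln M)^{-1/4}$ and no further.

**Theorem 2.** *Let $\Delta_2(M)$ be the supremum of $\delta(S)$ over all datasets and all $T_2$-optimal sets of size $M$. For $M\ge e^{e^2}$,*
$$c\,\frac{\ln\ln M}{\ln M}\le\Delta_2(M)^2\le2e\,\frac{\ln\ln M}{\ln M}.$$

*Proof.* For a unit vector $f\perp S$, we have $(\mathbb E|f|)^2\le\mathbb Ef^2=T_2(S)-T_2(U)$. Apply Lemma 5 with $\gamma=1/\ln\ln M$.

For the lower bound, take $q=2$, $b=\lceil\sqrt{\ln M}\rceil$ and $\nu_{\rm b}=\nu_{\rm h}=1/5$. Then $J+2b=O(\ln M/\ln\ln M)$ and $\beta^2=\alpha/4$. Lemma 6 gives $\delta(S)^2\ge\alpha/200$. ∎

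The same proof applies to matrices, after we normalize the nonzero columns and weight them by their squared lengths.

**Corollary 1.** *If a set $S$ of $M\ge e^{e^2}$ columns of a real matrix $A$ minimizes $\|A-\Pi_SA\|_{\mathrm F}$, then*
$$\|A-\Pi_SA\|_2^2\le2e\,\frac{\ln\ln M}{\ln M}\,\|A\|_{\mathrm F}^2.$$
*This is sharp up to the constant for every such $M$.*

### C. Converting to Information Losses

A large conditional total variation need not by itself imply a large information loss, so we check the losses directly. Write $\Delta_1(M)=\Delta_1(M,1)$.

**Corollary 2.** *Let $q\in\{1,2\}$ and let $M$ be sufficiently large. Over all datasets and all $T_q$-optimal sets of size $M$, the supremum of $\mathcal L_1(S)$ is $\Theta(\Delta_q(M)\ln\ln M)$. The supremum of $\mathcal L_2(S)$ lies between $c\,\Delta_q(M)$ and $C\Delta_q(M)\ln\ln M$.*

*Proof.* The upper bounds follow from Lemma 1 and Theorems 1 and 2. For the lower bounds, take $\nu_{\rm b}=\nu_{\rm h}=1/5$ and the value of $b$ from the corresponding theorem. Then $\beta=\Theta(\Delta_q(M))$.

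For type one, consider $f_0=a_0/2$ and $f_1=(a_0+u_1+u_2)/2$. Both are admissible, and they agree on $S$. Let $Z$ indicate whether $X$ is hidden. Passing from $f_0$ to $f_1$ increases $H(Y|Z)$ by $h_2(\beta/2)/5$. It increases $\Pr(Y=1)$ by $\beta/10$ from a value of at least $1/4$, so it increases $H(Y)$ by at most $(\beta/10)\ln3$. The two values of $I(Y;Z)$ therefore differ by at least $\frac\beta{10}\ln\frac2{3\beta}$. Hence
$$\mathcal L_1(S)\ge\frac\beta{20}\ln\frac2{3\beta}.$$

For type two, consider $f=u_1$ and $f=u_2$, which both vanish on $S$. Let $K=i$ on hidden group $i$ and $K=0$ elsewhere, and take $R=h_2(1/10)$. Under $f=u_i$, the indicator of $K=i$ has rate $R$ and retains all of $I(Y;X)$.

Let $\hat Z$ be any representation of rate at most $R$. Put $\pi_i=\Pr(K=i\mid\hat Z)$ and $\eta(z)=-z\ln z$. The loss under $f=u_i$ is
$$\mathbf E\big[h_2(\beta\pi_i)-\pi_ih_2(\beta)\big]\ge\beta\,\mathbf E\,\eta(\pi_i),$$
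since $\eta(\beta\pi)=\beta\eta(\pi)+\pi\eta(\beta)$ and, by concavity, $\eta(1-\beta\pi)\ge\pi\eta(1-\beta)$. Furthermore,
$$\mathbf E[\eta(\pi_1)+\eta(\pi_2)]=H(K|\hat Z)-\mathbf E\,\eta(\pi_0)\ge H(K)-R-\eta(4/5)=\frac{\ln10}5-h_2(1/10)>\frac2{15}.$$
The learner's output has the same distribution under both functions, so $\mathcal L_2(S)\ge\beta/15$. ∎

By Lemmas 1 and 2, random selection has expected losses $O(M^{-1/2}\ln M)$ of both types on these same datasets.

## VII. Regularization Restores a Polynomial Rate

The anchors above are nearly parallel, so one might expect any small ridge to remove the difficulty. We will see that the ridge must exceed roughly $1/M$.

For $0<\mu\le1$, the regularized power function is given by
$$P_{S,\mu}(x)^2=x^TC_Sx,\qquad C_S=\Big(I+\mu^{-1}\sum_{y\in S}yy^T\Big)^{-1}.$$
In kernel notation this is $k(x,x)-K_{xS}(K_{SS}+\mu I)^{-1}K_{Sx}$. Put $T_{q,\mu}(S)=\mathbb E[P_{S,\mu}^q]$, with the average again over the whole dataset.

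### A. An Exchange Argument

**Lemma 7.** *A $T_{q,\mu}$-optimal set of size $M$ has $\delta(S)^4\le4/(\mu M)$.*

*Proof.* We may assume $\delta(S)>0$. Let $f\perp S$ be a unit vector, and let $\Sigma'=N^{-1}\sum_{y\notin S}yy^T$. Adding $y\notin S$ decreases $P_{S,\mu}(x)^2$ by
$$\frac{(x^TC_Sy)^2}{\mu+y^TC_Sy}\ge\frac12(x^TC_Sy)^2.$$
The decrease in $P_{S,\mu}(x)^q$ is at least $q/2$ times as large. We have $\Sigma'\preceq\Sigma$ and $C_Sf=f$. Averaging over $y$ therefore shows that some addition decreases the objective by at least
$$\frac q4\big\|C_S^{1/2}\Sigma'C_S^{1/2}\big\|_{\mathrm F}^2\ge\frac q4(f^T\Sigma'f)^2\ge\frac q4(\mathbb E|f|)^4.$$

Let $U$ be the enlarged set. For $z\in U$ we have $z^TC_Uz\le\mu/(1+\mu)$. So deleting $z$ increases the squared power function at $x$ by
$$\frac{(x^TC_Uz)^2}{\mu-z^TC_Uz}\le\frac2{\mu^2}(x^TC_Uz)^2.$$
Since $\sum_{z\in U}zz^T\preceq\mu C_U^{-1}$, these increases sum to at most $(2/\mu)P_{U,\mu}(x)^2$. By concavity of $s\mapsto s^{q/2}$, the increases in the objective sum to at most $q/\mu$. Some deletion thus costs at most $q/(\mu M)$. By optimality of $S$, this cost is at least the preceding gain. ∎

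### B. Technical Lemmas

We will use the identity $s^TW^{-1}s=\max_v\,[2\langle v,s\rangle-v^TWv]$ for positive definite $W$.

Suppose each point is $x=s_x+\sigma_x\omega_x$, where the $\omega_x$ are orthonormal and orthogonal to every $s_y$, and $\sigma_x=0$ is allowed. Maximizing first over the $\omega$-coordinates of $v$ gives, for $x\notin S$,
$$P_{S,\mu}(x)^2=\sigma_x^2+s_x^T\Big(I+\sum_{y\in S}\frac{s_ys_y^T}{\sigma_y^2+\mu}\Big)^{-1}s_x.\tag{4}$$

In this section, hidden points have the form $\beta u+\sqrt{1-\beta^2}\,\omega_x$ with $\beta^2\le1/2$, and they are orthogonal to all other data. If at most $m$ of them are selected, (4) shows that each unselected one satisfies
$$P_{S,\mu}(x)^q\ge1-\min\{\beta^2,2m\beta^4\}.\tag{5}$$
By taking limits, (5) also holds at $\mu=0$.

**Lemma 8.** *For $0\le\mu\le1$, there is a dataset on which both exact and greedy minimization of $T_{q,\mu}$ with budget $M$ give $\delta(S)\ge M^{-1/4}/4$.*

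*Proof.* Take $M$ orthonormal vectors, each repeated $16$ times, and $16M$ hidden points with $\beta^4=1/(16M)$. Selecting one of the orthonormal vectors for the first time decreases the objective by at least $(1-2^{-1/2})/(2M)>1/(8M)$. By (5), selecting $m$ hidden points decreases it by at most $m\beta^4+m/(32M)=3m/(32M)$.

Any $m\ge1$ hidden points in a set of size $M$ can thus be profitably exchanged for $m$ unused orthonormal vectors. Greedy selection also prefers an unused orthonormal vector at every step. In both cases $u\perp S$, so $\delta(S)\ge\beta/2$. ∎

To build better conditioned anchors, we need a routine hashing fact. Let $M\ge2$ and $L=\lceil\log_2M\rceil$.

**Lemma 9.** *For each integer $d\ge1$, there are $L+2$ partitions of $\{1,\dots,M\}$, each with at most $64d$ cells of size at most $\max\{1,M/d\}$, with the following property. Every set of $m\le d$ elements meets at least $m/2$ cells of one of the partitions.*

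*Proof.* If $64d\ge M$, use singletons. Otherwise, permute the elements uniformly at random and partition them by their positions modulo $64d$. Cells have size at most $M/(32d)$.

Reveal the positions of $m$ fixed elements in turn. Each falls in a cell already met with conditional probability at most $(M/32)/(M-d)\le1/16$. So they meet fewer than $m/2$ cells with probability at most $2^m16^{-m/2}=2^{-m}$. For $L+2$ independent partitions, the probability that some set fails in all of them is at most $\sum_{m\ge1}M^m2^{-m(L+2)}<1$. ∎

### C. The Regularized Rate

**Theorem 3.** *Let $M\ge2$, $0<\mu\le1$ and $q\in\{1,2\}$. Over all datasets and all $T_{q,\mu}$-optimal sets of size $M$,*
$$\frac c{(\ln M)^{7/2}}\,(1+\mu M)^{-1/4}\le\sup\delta(S)\le5^{1/4}(1+\mu M)^{-1/4}.$$

*Proof.* The upper bound follows from Lemma 7 and $\delta(S)\le1$. For the lower bound, set
$$H=(L+1)(L+2),\qquad\rho=2^{-15}H^{-2},\qquad\epsilon=\rho/24.$$
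Let $Q$ be the least power of two that is at least $\max\{1,2H\mu M/\epsilon\}$. Then $Q=O(H^3(1+\mu M))$, so it suffices to achieve $\delta(S)\ge c\sqrt\rho\,Q^{-1/4}$. If $Q>M$, Lemma 8 does this. Assume $Q\le M$.

*The dataset.* Take the partitions of Lemma 9 at the levels $d=Q,2Q,\dots,2^L$. There are at most $H$ in all. Index their cells by $j$, and let $\chi_j\in\mathbb R^M$ be the indicator of cell $j$. A cell at level $d$ receives weight $w_j=(128Hd)^{-1/2}$, so that $\sum_jw_j^2\le1/2$. Define
$$G=I+\sum_j\chi_j\chi_j^T.$$
Its diagonal entries are at most $2H$, and $\|G\|_2\le2HM/Q$.

The $M$ anchors $a_k$ are the vectors $G^{-1/2}e_k$, scaled up to unit length. Since $\sum_ka_ka_k^T\succeq G^{-1}$,
$$W_0:=I+\mu^{-1}\sum_ka_ka_k^T\succeq\epsilon^{-1}I.$$
There are $N'$ bulk points $x=s+\sigma_x\omega_x$, where
$$s=G^{-1/2}\sum_jw_j\xi_j\chi_j,\qquad\sigma_x^2=1-\|s\|^2,$$
and the sign vectors satisfy $\mathbb E_{\rm b}\,\xi\xi^T=I$. The matrix with columns $G^{-1/2}\chi_j$ has operator norm at most one. Hence $\|s\|^2\le1/2$ and $\mathbb E_{\rm b}\,ss^T\preceq I/Q$. Finally, there are $N'$ hidden points with $\beta^2=\rho/(16\sqrt Q)$. We take $N'>32MQ/\rho$.

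We claim that the anchors form the unique optimal set. Consider a competitor that omits the anchors indexed by a set $A$ of size $m\ge1$, and put $\kappa=\min\{1,m/Q\}$. By (4), an unselected bulk point has squared power function $\sigma_x^2+s^TW^{-1}s$, where
$$W=I+\mu^{-1}\sum_{k\notin A}a_ka_k^T+\Gamma.$$
Here $\Gamma\succeq0$ is the contribution of the selected bulk points, and $\operatorname{tr}\Gamma\le m$.

*A lost subspace.* Let $d$ be the least level with $d\ge m$, so that $d\le2\max\{m,Q\}$. Some subset $A'\subseteq A$ of size at least $m/2$ has its elements in distinct cells of one partition at this level. At least half of the eigenvalues of the principal submatrix $G_{A'}$ are at most $4H$. Extend the corresponding eigenvectors by zero, and let $F$ be the image of their span under $G^{1/2}$.

The subspace $F$ is orthogonal to the retained anchors, and its dimension $r$ lies in $[m/4,m]$. For $v=G^{1/2}z\in F$,
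$$\mathbb E_{\rm b}\langle v,s\rangle^2=\sum_jw_j^2\langle z,\chi_j\rangle^2\ge\frac{\|z\|^2}{128Hd}\ge\frac{\|v\|^2}{512H^2d}.$$
Put
$$g(s)=\max_{v\in F}\big[2\langle v,s\rangle-v^T(I+\Gamma)v\big]\ge0.$$
The compression of $I+\Gamma$ to $F$ has trace at most $r+m$. Its inverse therefore has trace at least $r^2/(r+m)\ge m/20$, and
$$\mathbb E_{\rm b}\,g\ge\frac m{10240H^2d}\ge\rho\kappa.\tag{6}$$

*The cost to the bulk.* We next show that
$$s^TW^{-1}s-s^TW_0^{-1}s\ge\tfrac12g(s)-\zeta(s)\tag{7}$$
for some $\zeta\ge0$ with $\mathbb E_{\rm b}\,\zeta\le3\epsilon\kappa$.

If $m\ge Q$, use $s^TW^{-1}s\ge g(s)$ and take $\zeta=\epsilon$. If $m<Q$, put $v_0=W_0^{-1}s$ and $\zeta=v_0^T(\Pi_F+2\Gamma)v_0$. Since $\mathbb E_{\rm b}\,v_0v_0^T\preceq\epsilon^2I/Q$, we have $\mathbb E_{\rm b}\,\zeta\le3m\epsilon^2/Q\le3\epsilon\kappa$. For $v\in F$, expanding and using $2\langle v_0,v\rangle\le\|\Pi_Fv_0\|^2+\|v\|^2$ gives
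$$(v_0+v)^TW(v_0+v)\le v_0^TW_0v_0+\zeta+2v^T(I+\Gamma)v.$$
Insert $v_0+v$ into the variational formula for $s^TW^{-1}s$ and maximize over $v\in F$. This proves (7).

Both $\sigma_x^2+s^TW^{-1}s$ and $\sigma_x^2+s^TW_0^{-1}s$ lie in $[1/2,1]$, where $z\mapsto z^{q/2}$ has slope between $1/2$ and $1$. By (7), the difference of their $q/2$-th powers is at least $g/4-\zeta$. By (6), this has bulk average at least $\rho\kappa/8$.

*The comparison.* By (5), each unselected hidden point improves by at most $\min\{\beta^2,2m\beta^4\}\le\rho\kappa/16$. The anchors and the selected non-anchor points number at most $2M$, and each requires a correction of at most one. So the competitor's unnormalized objective exceeds that of the anchors by at least
$$N'\rho\kappa/16-2M>0,$$
where we used $\kappa\ge1/Q$. This proves the claim. The vector $u$ is orthogonal to the anchors, so $\delta(S)\ge\beta/3=\sqrt\rho\,Q^{-1/4}/12$. ∎

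## VIII. Optimization and Notes

### A. Greedy Optimization

For a unit vector $f\perp S$, we have $\|B_S\|_{\mathrm F}\ge f^TB_Sf\ge\mathbb Ef^2$. By Lemma 3, some addition to $S$ decreases $T_q$ by at least $\delta(S)^4/2$. The greedy sets $S_0\subset S_1\subset\cdots$ therefore satisfy
$$\sum_k\delta(S_k)^4\le2.\tag{8}$$
They are nested, so $\delta(S_M)\le(2/M)^{1/4}$, which matches Lemma 8.

### B. A Caveat on the Worst Case

Our datasets depend on the budget, and their dimension grows with it. Inequality (8) also holds for a sequence of optimal sets of sizes $k=0,1,2,\dots$, by the same argument. Thus, on any one dataset, at most $2\varepsilon^{-4}$ budgets have $\delta(S_k)\ge\varepsilon$. Optimal sets need not be nested, and our theorems determine how late such a budget can occur.

The datasets need not be large. In Corollary 2, one can take $N=O(M/\ell)=O(M\ln M)$.

### C. A Caveat on Sampled Labels

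Our upper bounds concern a learner that sees $p(1|x)$ on $S$, as the projection estimator requires. The exponential separation persists when only sampled labels are seen. The lower bounds still apply. On $M$ independent draws of $(X,Y)$, least squares over the admissible class has expected excess risk $O(M^{-1/2})$ by the contraction argument of Lemma 2. Its expected conditional total variation is then $O(M^{-1/4})$.

### D. An Augmentation by Sampling

Suppose $T_1(S)\le t$ and we add $M$ points drawn in proportion to $P_S$. Lemma 2 improves the guarantee from $t$ to $2t/\sqrt M$ in expectation. By Theorem 1, a $T_1$-optimal set of $2M$ points with objective value at most $t$ has no such guarantee.

## IX. Conclusion

We have found, up to constants, the best bound on conditional total variation for minimizers of $TED^{1/2}$ in terms of the budget and the objective value, and the corresponding worst-case rate for ordinary TED. Both rates are logarithmic, and the same is true of the resulting information losses. Greedy selection, additional sampling, or a ridge polynomially larger than $1/M$ restores a polynomial rate.

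A factor of $\ln\ln M$ remains in the type two loss, and a power of $\ln M$ remains in the regularized rate. We also leave open whether the logarithmic lower bounds hold for the Gaussian kernel.
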